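\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\lag}[1]{\xrightarrow{#1}}

\title{Learning iterated function systems\\ from pairs of delay vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Gibson and Lamb that a finitely generated random iterated function system can be learnt from partial observations. The driving Markov chain and the generators are both read off from pairs of delay vectors. We also make the non-degeneracy condition precise, show that it is generic, and show that the theorem fails under weaker readings of it.
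\end{abstract}

\section{Introduction}

Delay embedding \cite{takens} reconstructs a deterministic dynamical system from a time series of measurements. For a random system there is a further unknown, the noise that produced the series. Gibson and Lamb \cite{GL} studied this problem when the noise selects one of finitely many maps at each step.

Let $M$ be a compact connected smooth manifold of dimension $r\ge1$, possibly with boundary. Let $\omega_0\omega_1\ldots$ be a Markov chain on the symbols $1,\dots,k$ with irreducible transition matrix $P$. An \emph{iterated function system} (IFS) with generators $f_1,\dots,f_k:M\to M$ and observable $\psi:M\to\R^s$ produces the time series
\[
z_n=\psi(x_n),\qquad x_{n+1}=f_{\omega_n}(x_n),\qquad n=0,1,2,\dots.
\]
Only the $z_n$ are seen. As in \cite{GL}, the amount of data is unlimited, so we may take closures and limiting frequencies. The data may be one series or countably many independent series, each with an arbitrary initial pair $(x_0,\omega_0)$. We call the data \emph{exhaustive} if, for each symbol $a$, the points $x_n$ with $\omega_n=a$ are dense in $M$. Every IFS has such data: start $k$ series, one for each symbol, from each point of a countable dense set.

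We prove the following precise form of \cite[Theorem 1.1]{GL}.

\begin{theorem}\label{th:main}
Suppose Hypothesis~\ref{hyp} holds, and its integers $l,q$ are given. From exhaustive data one can almost surely construct the following, up to a relabelling of the symbols.
\begin{enumerate}
\item The number $k$, the matrix $P$, and the symbol $\omega_n$ at each time when the delay vector is unambiguous. Unless $x_0$ lies in a certain meagre set, this is every time.
\item A manifold $M'$, diffeomorphisms $g_1,\dots,g_k$ of $M'$ and an observable $\psi'$, for which there exist diffeomorphisms $h_1,\dots,h_k:M\to M'$ with
\begin{equation}\label{eq:conj}
g_a\circ h_a=h_b\circ f_a\quad\text{whenever }P_{ab}>0,\qquad \psi'\circ h_a=\psi .
\end{equation}
\end{enumerate}
If $P^{\mathsf T}P$ is irreducible, for instance if the symbols are i.i.d., then $h_1=\dots=h_k$.
\end{theorem}

By \eqref{eq:conj}, $y_n=h_{\omega_n}(x_n)$ is an orbit of the learnt IFS and has the same observations $z_n$. So the learnt IFS is \emph{bundle diffeomorphic} to the true one: the two are conjugate by a change of coordinates that may depend on $\omega$. The last assertion, which gives an ordinary conjugacy, goes beyond the theorem in \cite{GL}.

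The statement in \cite{GL} is informal, and its conditions need interpreting. We take $M$ to be connected, and unlimited data to be exhaustive. Further, \cite[Hypothesis 2.3]{GL} asks that the delay maps be a positive $C^q$ distance apart, and the proof there infers that their images can be told apart. If the distance is measured between parametrised maps, the theorem is false. We measure it between the images, point by point. Section~\ref{sec:ex} shows that none of these three conventions can be dropped, and that the last holds generically. If the separation of the images is granted, we need nothing beyond the hypothesis of \cite{GL} as written and exhaustive data (Remark~\ref{rem:labels}).

We keep the three stages of \cite{GL}, with a different argument for each. Below, $m=l-1$.
\begin{itemize}
\item The images of the delay maps are the maximal submanifolds of the closure of the data (Section~\ref{sec:sep}). This step is asserted without a detailed proof in \cite{GL}.
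\item Two delay vectors $m-1$ steps apart share exactly one driving symbol. This identifies the symbols (Section~\ref{sec:chain}), and replaces two algorithms and an induction over the elementary circuits of a graph.
\item Two possible futures of one delay vector, $m$ steps ahead, describe the same state in two coordinate systems. This gives formulas for the generators (Section~\ref{sec:gen}), and replaces the fitting of a hidden variable model \cite{HDI} by optimisation.
\end{itemize}

Delay embeddings of IFSs and their bundle conjugacies come from \cite{stark,channels}, and the fully observed case is studied in \cite{detecting}. Separating intersecting manifolds by their tangent planes is a standard idea in clustering \cite{ALZ}; we use jets in the same way. The second stage adapts the classical recovery of a digraph from its line digraph by grouping vertices with equal out-neighbourhoods \cite{HN}, which is akin to state amalgamation in symbolic dynamics \cite{LM}. Identifiability of switching systems with Gaussian noise is treated in \cite{BWL}. The proof of Theorem~\ref{th:main} uses no result from these papers or from \cite{GL}.

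\section{Separation of delay maps}\label{sec:sep}

We first recover the images of the delay maps, without yet knowing which symbols belong to them.

\subsection{Delay embeddings and sheets}

A word $w=w_1\cdots w_j$ is \emph{admissible} if $P_{w_iw_{i+1}}>0$ for all $i<j$. It \emph{starts at} time $n$ if $\omega_n\cdots\omega_{n+j-1}=w$. Put $f_w=f_{w_j}\circ\dots\circ f_{w_1}$. Fix $l\ge2$, let $m=l-1$, and let $W$ be the set of admissible words of length $m$.\footnote{For $l=1$ there is a single delay map, and separating the delay maps would not even exclude $f_1=f_2$.} Each $w\in W$ has a \emph{delay map} and a \emph{sheet},
\[
\Phi_w=(\psi,\ \psi\circ f_{w_1},\ \dots,\ \psi\circ f_{w_1\cdots w_m}):M\to(\R^s)^l,
\qquad N_w=\Phi_w(M).
\]
If $\Omega_n\in W$ is the word that starts at time $n$, the \emph{delay vector} is
\[
\z_n:=(z_n,\dots,z_{n+m})=\Phi_{\Omega_n}(x_n).
\]

By a \emph{submanifold} we mean a compact connected embedded $C^q$ submanifold of $(\R^s)^l$, possibly with boundary. Near a point $p$, a submanifold $S$ is the graph of a map from part of its tangent plane at $p$ to the normal space. Its \emph{$q$-jet} at $p$ consists of $p$, the tangent plane, and the Taylor polynomial of order $q$ of this map at $p$. The jet varies continuously with $p$, so the set $J^q(S)$ of all jets of $S$ is compact and connected.

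\begin{hypothesis}\label{hyp}
The generators are diffeomorphisms of $M$, and there are integers $l\ge2$ and $q\ge1$ such that
\begin{enumerate}
\item each $\Phi_w$, $w\in W$, is a $C^q$ embedding;
\item the sets $J^q(N_w)$, $w\in W$, are pairwise disjoint.
\end{enumerate}
\end{hypothesis}

By compactness, the second condition says that the jets of different sheets stay some distance $\epsilon>0$ apart. Sheets may cross, and may be tangent to any order below $q$. We assume Hypothesis~\ref{hyp} until the end of Section~\ref{sec:gen}.

\begin{lemma}\label{lem:sheets}
Let $D=\bigcup_{w\in W}N_w$. The largest dimension of a submanifold contained in $D$ is $r$, and the sheets are exactly the $r$-dimensional submanifolds in $D$ that are maximal under inclusion. Moreover, $N_w^\circ:=N_w\setminus\bigcup_{v\ne w}N_v$ is open and dense in $N_w$.
\end{lemma}

\begin{proof}
Let $S\subset D$ be a submanifold. The finitely many closed sets $S\cap N_w$ cover $S$, so the union of their interiors in $S$ is dense. In particular $\dim S\le r$. Suppose $\dim S=r$. At a point of the interior of $S\cap N_w$, the map whose graph is $S$ is locally a restriction of the one for $N_w$, so the two jets agree. By continuity, $J^q(S)\subset\bigcup_wJ^q(N_w)$. This is a disjoint union of compact sets and $J^q(S)$ is connected. Hence $J^q(S)$ lies in one of them, and $S$ lies in one sheet.

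Taking $S=N_w$ shows that $N_w\cap N_v$ has empty interior in $N_w$ for $v\neq w$, since the jets would agree there. So $N_w^\circ$ is open and dense, and no sheet contains another.
\end{proof}

\subsection{The sheets from the data}

We need one fact from probability, Doob's principle of optional skipping \cite{doob}. Select some of the times $n$ with $\omega_n=a$, by a rule that depends only on $x_0,\omega_0,\dots,\omega_n$. By the strong Markov property, the symbols following successive selected times are independent with law $(P_{ab})_b$. (Continue with independent draws if the selection stops.) The law of large numbers then gives:
\begin{equation}\label{eq:fair}
\begin{gathered}
\text{almost surely, if infinitely many times are selected,}\\
\text{the fraction of them followed by $b$ tends to $P_{ab}$.}
\end{gathered}
\end{equation}
The same holds for several independent series, if their time steps are listed in a fixed order that respects the order within each series. Times $n$ and $n+j$ will always refer to the same series.

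\begin{lemma}\label{lem:dense}
Almost surely, exhaustive data have the following property. For every admissible word $w$, the points $x_n$ such that $w$ starts at $n$ are dense in $M$.
\end{lemma}

\begin{proof}
For words of length one this is the definition. Assume it for $w$, of length $j$, and let $wb$ be admissible. Let $U$ be a nonempty set from a countable base of $M$. Since $r\ge1$, there are infinitely many $n$ at which $x_n\in U$ and $w$ starts. Apply \eqref{eq:fair} to the times $n+j-1$ to see that $wb$ starts at one of these $n$.
\end{proof}

Call an object \emph{known} once it has been constructed from the data. By Lemma~\ref{lem:dense}, the closure of the set of delay vectors is $D$. By Lemma~\ref{lem:sheets}, the sheets are therefore known. We go on indexing them by $W$, although the letters of each word are still to be found.

A delay vector is \emph{unambiguous} if it lies in some $N_w^\circ$, and then $\Omega_n=w$. If $\z_n$ is ambiguous, then $x_n$ lies in the closed nowhere dense set $E=\bigcup_w\Phi_w^{-1}(N_w\setminus N_w^\circ)$. This never happens if $x_0$ avoids the meagre set $\bigcup_t f_t^{-1}(E)$, where $t$ ranges over all finite words, including the empty one.

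\section{Recovery of the driving Markov chain}\label{sec:chain}

The rest of the proof applies one lemma at the lags $m-1$, $1$ and $m$.

\subsection{Pairs of delay vectors}

Let $u,v\in W$ and $0\le j\le m$. Write $u\lag{j}v$ if $u$ and $v$ are the first and the last $m$ letters of an admissible word of length $m+j$. In that case define
\[
F^j_{uv}=\Phi_v\circ f_{u_1\cdots u_j}\circ\Phi_u^{-1}:N_u\to N_v .
\]

\begin{lemma}\label{lem:lag}
The closure of the set
\[
\{(\z_n,\z_{n+j}):\ \z_n\in N_u^\circ,\ \z_{n+j}\in N_v^\circ\}
\]
is the graph of $F^j_{uv}$ if $u\lag{j}v$, and is empty otherwise. So these relations and maps are known.
\end{lemma}

\begin{proof}
For a pair in the set we have $\Omega_n=u$ and $\Omega_{n+j}=v$. Hence $u\lag{j}v$ and $\z_{n+j}=F^j_{uv}(\z_n)$. Conversely, suppose $u\lag{j}v$. By Lemma~\ref{lem:dense}, applied to the word of length $m+j$, the vectors $\z_n$ with $\Omega_n=u$ and $\Omega_{n+j}=v$ are dense in $N_u$. So are those among them that lie in the open dense set $N_u^\circ\cap(F^j_{uv})^{-1}(N_v^\circ)$.
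\end{proof}

\subsection{Symbols and transition probabilities}

\begin{proposition}\label{prop:chain}
Up to a relabelling of the symbols, the number $k$, the word of each sheet and the matrix $P$ are known.
\end{proposition}

\begin{proof}
At lag $m-1$ the two words overlap in one letter, so
\[
u\lag{m-1}v\quad\Longleftrightarrow\quad u_m=v_1 .
\]
By irreducibility, every symbol begins some word of $W$ and ends some word of $W$. So, as $u$ varies, the known sets $\{v:u\lag{m-1}v\}$ are exactly the $k$ sets $\{v:v_1=a\}$. Numbering them gives $k$ and the first letter of every word. For $j<m$, the letter $u_{j+1}$ is the first letter of any $v$ with $u\lag{j}v$.

To find $P$ we must count transitions without the bias that discarding ambiguous vectors could cause. Fix $u$ with $u_m=a$, and let
\[
V=\{y\in N_u^\circ:\ F^1_{uv}(y)\in N_v^\circ\text{ for every $v$ with }u\lag{1}v\}.
\]
This set is known, and it is open and dense in $N_u$. Thus $\z_n\in V$ infinitely often. That event depends only on $x_0,\omega_0,\dots,\omega_{n+m-1}$, and it implies $\omega_{n+m-1}=a$. It also makes $\z_{n+1}$ unambiguous, so we see the next symbol $\omega_{n+m}$ whatever its value. By \eqref{eq:fair}, the frequency of $b$ among these next symbols is $P_{ab}$.
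\end{proof}

\section{Constructing a diffeomorphic iterated function system}\label{sec:gen}

The maps $F^1_{uv}$ describe the dynamics, but there is one for each admissible word of length $m+1$. We reduce them to $k$ maps by changing coordinates between sheets.

\subsection{Hidden variable representation}

Call $v,v'\in W$ \emph{linked} if $u\lag{m}v$ and $u\lag{m}v'$ for some $u$. Equivalently, the symbols $v_1$ and $v_1'$ have a common predecessor under $P$. In that case the unknown map $f_u$ cancels in
\begin{equation}\label{eq:cancel}
F^m_{uv'}\circ(F^m_{uv})^{-1}=\Phi_{v'}\circ\Phi_v^{-1}.
\end{equation}
Divide $W$ into the classes of the equivalence relation generated by linking. Choose a representative in each class, and let $\bar v$ be the representative of $v$. By composing maps of the form \eqref{eq:cancel}, we know
\[
C_v:=\Phi_{\bar v}\circ\Phi_v^{-1}\qquad\text{for every }v\in W.
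\]
Words with the same first letter are linked. So we may define $H_a=\Phi_{\bar v}$ using any $v$ with $v_1=a$. Let $\pr:(\R^s)^l\to\R^s$ be the projection onto the first factor, so that $\pr\circ H_a=\psi$.

\begin{proposition}\label{prop:gen}
For each symbol $a$, choose $u\lag{1}v$ with $u_1=a$. The known map
\[
G_a:=C_v\circ F^1_{uv}\circ C_u^{-1}
\]
satisfies $G_a\circ H_a=H_b\circ f_a$ for every $b$ with $P_{ab}>0$.
\end{proposition}

\begin{proof}
Substituting the definitions gives $G_a=H_{v_1}\circ f_a\circ H_a^{-1}$. The word $av$ is admissible, so $a$ is a common predecessor of $v_1$ and $b$. Words beginning with $v_1$ and with $b$ are thus linked, and $H_b=H_{v_1}$.
\end{proof}

This is already a model with $k$ generators. The vectors $y_n=H_{\omega_n}(x_n)$ obey $y_{n+1}=G_{\omega_n}(y_n)$. Their first component is $z_n$, and the other components are hidden variables.

\subsection{Proof of Theorem \ref{th:main}}

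\begin{proof}
Part 1 follows from Proposition~\ref{prop:chain} and the last paragraph of Section~\ref{sec:sep}.

For part 2, let $M'=N_{\bar w}$ be one of the representative sheets and let $\psi'=\pr|_{M'}$. If $P^{\mathsf T}P$ is irreducible, there is only one class, because $(P^{\mathsf T}P)_{bb'}>0$ exactly when $b$ and $b'$ have a common predecessor. Then all the $H_a$ coincide, and we take $g_a=G_a$ and $h_a=H_a$.

In general, choose for each class any diffeomorphism $\theta:N_{\bar v}\to M'$ with $\pr\circ\theta=\pr$. This requirement involves only known sets, and it can be met, since $\Phi_{\bar w}\circ\Phi_{\bar v}^{-1}$ meets it. Let $\theta_a$ be the choice for the class of the words beginning with $a$. Put
\[
g_a=\theta_b\circ G_a\circ\theta_a^{-1},\qquad h_a=\theta_a\circ H_a,
\]
where $b$ is any successor of $a$; all successors give the same $\theta_b$. Then \eqref{eq:conj} follows from Proposition~\ref{prop:gen} and $\pr\circ H_a=\psi$.
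\end{proof}

\begin{remark}\label{rem:labels}
The connectedness of $M$ and the condition on jets were used only in Lemma~\ref{lem:sheets}. Suppose instead that the delay vectors come sorted into clusters, one for each delay map, which is the starting point of \cite[Section 3]{GL}. Then the sheets are the closures of the clusters, and every vector may be treated as unambiguous. Sections~\ref{sec:chain} and~\ref{sec:gen} then apply to any diffeomorphisms whose delay maps are embeddings.
\end{remark}

\section{Examples and genericity}\label{sec:ex}

This section examines the assumptions. It is not needed for the proof.

\subsection{Systems that cannot be learnt}

In the next two examples $M=\R/2\pi\mathbb Z$, $\psi=\cos$ and $l=k=2$, and the symbols are fair coin tosses. Independent series with uniformly distributed $x_0$ are almost surely exhaustive. Each example gives two systems that satisfy \cite[Hypothesis 2.3]{GL}, with the distance taken between parametrised maps, and whose observations have the same law.

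Over a constant sequence of symbols, a bundle diffeomorphism is a conjugacy between single generators. So if a generator of one system is conjugate to no generator of the other, no procedure can learn both systems.

\begin{example}[The images must be separated]
Let $f_\pm(x)=x\pm\pi/2$ and $\tilde f_\pm(x)=\pm x+\pi/2$. Both systems have the delay maps $x\mapsto(\cos x,\mp\sin x)$. These are embeddings, and at every $x$ they differ in value or in derivative. In both systems $z_{n+1}=\pm\sqrt{1-z_n^2}$, with a fair sign independent of the past. But $\tilde f_-$ has a fixed point, and $f_\pm$ have none.
\end{example}

\begin{example}[Distinct images are not enough]\label{ex:swap}
Let $\alpha,\beta\ge0$ be nonzero, smooth and $C^1$-small, with disjoint supports in $(0,\pi/2)$. Put
\[
f_1(x)=x+\pi/2,\qquad f_2=f_1+\alpha+\beta,\qquad
\tilde f_1=f_1+\alpha,\qquad \tilde f_2=f_1+\beta .
\]
The four delay maps are $C^1$-close to $(\cos x,-\sin x)$, so they are embeddings. Their images are distinct, since they leave the unit circle over different arcs. At every $x$ the unordered pairs $\{f_1(x),f_2(x)\}$ and $\{\tilde f_1(x),\tilde f_2(x)\}$ agree, so $(x_n)$ has the same law in both systems. But $f_1^4$ is the identity, whereas $\tilde f_1^4$ and $\tilde f_2^4$ are not.
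\end{example}

Connectedness is needed for the same reason. Take two circles, observed by $\cos$ and $3+\cos$. Let $f_1$ rotate both by $\pi/2$, and let $f_2$ rotate both by $1$. The sheets are made of four distinct ellipses, so their $4$-jets are disjoint. Exchanging the two maps on one circle preserves the law of the data, but leaves no generator of order four.

Finally, if the data are not exhaustive, some $f_a$ is never applied in some open set, and it can be altered there without changing the data. For instance, take $k=1$. The maps $f_1$ and $\tilde f_1$ of Example~\ref{ex:swap} are not conjugate, yet they give the same series from $x_0=0$.

\subsection{Genericity of the separation condition}

On a manifold without boundary, the delay maps are generically embeddings once $l\ge2r+1$ \cite{stark}. The condition on jets is generic too. We use two classical facts \cite[Chapters 2 and 4]{hirsch}. A compact smooth manifold $M$ without boundary has a compatible real-analytic structure. For this structure, analytic maps are dense in $C^\infty(M,M)$ and in $C^\infty(M,\R^s)$.

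\begin{proposition}
Let $M$ have no boundary, and fix $l\geq2$. Among the $C^\infty$ systems $(\psi,f_1,\dots,f_k)$ whose generators are diffeomorphisms and whose delay maps are embeddings, Hypothesis~\ref{hyp} holds on an open and dense set. It holds for every analytic such system with pairwise distinct sheets.
\end{proposition}

\begin{proof}
Openness holds because disjoint compact sets of jets stay disjoint under small perturbations.

Let $N_u\ne N_v$ be analytic, and let $K_q$ be the set of points where their $q$-jets agree. These compact sets decrease with $q$. By analyticity, $\bigcap_qK_q$ is open as well as closed in both sheets, so it is empty. Hence some $K_q$ is empty, which proves the last assertion.

Analytic systems are dense, and having distinct sheets is an open condition. So it remains to make the sheets distinct by a small smooth perturbation. First give the first real coordinate of $\psi$ a unique maximum point $p$. Next make the points $f_t(p)$ distinct, for all words $t$ of length at most $m$, by induction on the length. For length $j$, perturb the generators only near the points of length $j-1$; this moves no point of length below $j$. Finally, perturb $\psi$ away from $p$ so that it takes distinct values at all these points. Then the points $\Phi_w(p)$, $w\in W$, are distinct. Each is the unique point of its sheet with largest first real coordinate, so the sheets are distinct.
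\end{proof}

\section{Conclusions}

Once the sheets are separated, pairs of delay vectors determine the IFS. Lag $m-1$ gives the symbols, lag $m$ gives the changes of coordinates, and lag $1$ gives the transition probabilities and the generators. Like \cite{GL}, we take the delay length as given and make no claim about finite samples. We have not treated data confined to a proper attractor, as in the numerical experiments of \cite{GL}; such data cannot determine smooth generators on all of $M$.

\begin{thebibliography}{99}

\bibitem{detecting}
Z.~Alexander, J.~D. Meiss, E.~Bradley, and J.~Garland.
Iterated function system models in data analysis: Detection and separation.
{\em Chaos}, 22:023103, 2012.

\bibitem{ALZ}
E.~Arias-Castro, G.~Lerman, and T.~Zhang.
Spectral clustering based on local PCA.
{\em J. Mach. Learn. Res.}, 18, 2017. arXiv:1301.2007.

\bibitem{BWL}
C.~Balsells-Rodas, Y.~Wang, and Y.~Li.
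On the identifiability of switching dynamical systems.
In {\em Proc. ICML}, 2024. arXiv:2305.15925.

\bibitem{channels}
D.~S. Broomhead, J.~P. Huke, M.~R. Muldoon, and J.~Stark.
Iterated function system models of digital channels.
{\em Proc. R. Soc. Lond. A}, 460:3123--3142, 2004.

\bibitem{doob}
J.~L. Doob.
Note on probability.
{\em Ann. of Math.}, 37:363--367, 1936.

\bibitem{GL}
E.~Gibson and J.~S.~W. Lamb.
Learning iterated function systems from time series of partial observations.
arXiv:2508.13794, 2025.

\bibitem{HN}
F.~Harary and R.~Z. Norman.
Some properties of line digraphs.
{\em Rend. Circ. Mat. Palermo}, 9:161--168, 1960.

\bibitem{hirsch}
M.~W. Hirsch.
{\em Differential Topology}.
Springer, 1976.

\bibitem{LM}
D.~Lind and B.~Marcus.
{\em An Introduction to Symbolic Dynamics and Coding}.
Cambridge University Press, 1995.

\bibitem{stark}
J.~Stark, D.~S. Broomhead, M.~E. Davies, and J.~Huke.
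Delay embeddings for forced systems. II. Stochastic forcing.
{\em J. Nonlinear Sci.}, 13:519--577, 2003.

\bibitem{HDI}
G.~Stepaniants, A.~D. Hastewell, D.~J. Skinner, J.~F. Totz, and J.~Dunkel.
Discovering dynamics and parameters of nonlinear oscillatory and chaotic systems from partial observations.
{\em Phys. Rev. Res.}, 6:043062, 2024.

\bibitem{takens}
F.~Takens.
Detecting strange attractors in turbulence.
In {\em Dynamical Systems and Turbulence}, Lecture Notes in Math. 898, pages 366--381. Springer, 1981.

\end{thebibliography}

\end{document}
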